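# Limits on Performance Guarantees in Wasserstein Distributionally Robust Control with Smooth Concave Rewards: The Relaxation Gap and the Polynomial-Time Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the guarantees of Hsieh's convex relaxation for sampled-data Wasserstein robust control can be improved. The stage reward is separately concave and $L$-smooth in the disturbance. The support is a convex body of diameter $D$ in the $\ell_r$ norm. Hsieh bounds the relaxation gap by $LD^2/2$, and classical interpolation estimates lower this to $LD^2/4$. We prove that $1/4$ is the best dimension-free constant if and only if $4/3\le r\le2$. For $r=1$ and $r=\infty$, the best constant lies between $1/8$ and $0.212$.

We then find the exact limit for all efficient methods. Suppose that the control set and the support are polytopes, and that a point of the support within distance $R$ of all others is given. For Wasserstein order $p$ and radius $\varepsilon$, set
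$$\Gamma=\tfrac12LR^2\min\{1,\varepsilon/R\}^{\min\{p,2\}}.$$
If the reward is Lipschitz in the control, a control with certified loss at most $\Gamma$, up to any fixed tolerance, can be computed in polynomial time. A loss of $(1-\delta)\Gamma$ requires exponentially many queries. Unless NP = RP, it is unattainable in polynomial time even when a program for the reward is given. For the $\ell_1$ norm and large radii, the threshold over supports of diameter $D$ is exactly $LD^2/2$.

## 1. Introduction

This paper concerns sampled-data systems whose state is multiplied in each period by an uncertain growth factor. Hsieh [12] chooses the control to maximize worst-case expected utility over a Wasserstein ball. He replaces this problem by a convex relaxation, obtained from a minimax interchange, whose value is a floor for the long-run utility rate. His Proposition 3.5 bounds the loss by $LD^2/2$ per period, for every $\ell_r$ ground norm and every radius.

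We ask two questions. How large can the gap of this relaxation be? How small a loss can any efficient method guarantee under the same assumptions on the reward?

### 1.1. Motivation and Literature Review

*The Relaxation Gap.* The interchange error is governed by the error of linear interpolation on a simplex. Subbotin [15] and Waldron [17] obtained sharp Euclidean bounds for that error. Waldron's formula uses only second derivatives along edges, so it yields $LD^2/4$ in every norm. We claim neither this upper bound nor its Euclidean sharpness. Our contribution is to determine the $\ell_r$ norms in which concave rewards attain it.

*Tractable Approximations.* Exact convex reformulations exist for losses that are piecewise concave in the disturbance [13], and Chen, Fattahi and Shafiee [2] give best-response algorithms for that class. For rewards $U(u^\top x)$, order one and polyhedral supports, Hsieh and Gan [11] reach any prescribed accuracy with supporting hyperplanes. For general smooth losses, first-order approximations have errors that vanish with the radius [7]. Our lower bound shows that arbitrary accuracy does not extend to the full reward class of [12], even on boxes.

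*Computational Lower Bounds.* Exact evaluation is NP-hard for two-stage Wasserstein problems [10] and for Wasserstein regret [5]. These results do not give an optimal additive error for smooth rewards. We use the hidden-direction method of Nemirovski and Yudin [14]. We also use an idea of Dobzinski and Vondrák [3], who turned query lower bounds for submodular maximization into computational hardness by means of list decoding.

### 1.2. Contributions

To our knowledge, the following results are new.

*A Transition in the Ground Norm:* The constant $1/4$ is optimal for the relaxation exactly when $4/3\le r\le2$ (Theorem 3.6).

*The Exact Polynomial-Time Threshold:* Given a center of the support, and assuming NP ≠ RP, the smallest loss that can be guaranteed efficiently is $\Gamma$, including its constant (Proposition 3.7 and Theorem 3.8). The lower bound applies to the control itself, whether or not a certificate accompanies it.

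*A Realized Loss of Growth:* For $4/3\le r\le2$ and every $\varepsilon\le D/\sqrt2$, the relaxation can select zero growth when robust logarithmic growth of almost $LD^2/4$ per period is available (Example 4.1).

The table lists the worst-case constants in units of $LD^2$.

| Ground norm | Gap of the relaxation | Polynomial-time threshold for $\varepsilon\ge D$ |
|---|---|---|
| $r=1$ or $r=\infty$ | between $1/8$ and $0.212$ | $1/2$ |
| $1<r<4/3$ | less than $1/4$ | $2^{2/r-3}$ |
| $4/3\le r\le2$ | $1/4$ | $2^{2/r-3}$ |
| $2<r<\infty$ | less than $1/4$ | $2^{-2/r-1}$ |

Section 2 sets up the problem, Section 3 proves the main theorems, Section 4 gives examples, and Section 5 concludes. Appendix A contains the algorithm.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

We write $\|\cdot\|$ for the $\ell_r$ norm, where $1\le r\le\infty$. Its dual $\|\cdot\|_*$ is the $\ell_s$ norm, with $1/r+1/s=1$. A matrix $A$ is a *contraction* if $\|Ax\|_2\le\|x\|$ for all $x$. For a random vector $Z$, let $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|_2^2$.

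### 2.2. Dynamics and Standing Assumptions

Fix the sampling period $n$. The state obeys $V_{k+1}=V_k\Phi_n(u,\mathcal X_k)$, and the stage reward is $f(u,x)=U(\Phi_n(u,x))$. All values below are per period. Dividing by $n$ gives rates.

**Assumption 2.1 (Regularity).**

- (A1) The set $\mathcal U$ of admissible controls is nonempty, compact and convex. The support $\mathfrak X\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$.
- (A2) The reward $f$ is continuous, concave in $u$, and concave in $x$.
- (A3) For all $u\in\mathcal U$ and $x,y\in\mathfrak X$, we have $\|\nabla_xf(u,x)-\nabla_xf(u,y)\|_*\le L\|x-y\|$.

Unlike [12], we require the support to be convex and to have an interior. Examples 4.2 and 4.3 explain why. Every such $f$ arises from a viable system: take $U=\log$, $\Phi_n=e^f$, and viability margin $\min e^f$.

### 2.3. The Robust Problem and Its Relaxation

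Fix $p\in[1,\infty)$ and samples $\hat x_1,\dots,\hat x_N\in\mathfrak X$. Let $\mathcal B$ be the set of distributions on $\mathfrak X$ within $p$-Wasserstein distance $\varepsilon$ of the empirical distribution. Define
$$F(u)=\inf_{\mathbb F\in\mathcal B}\mathbb E^{\mathbb F}f(u,\mathcal X),\qquad F^*=\max_{u\in\mathcal U}F(u).$$
Wasserstein duality [6], [12, (3.4)] states that
$$F(u)=\sup_{\lambda\ge0}\Big\{-\lambda\varepsilon^p+\frac1N\sum_j\min_{x\in\mathfrak X}\big[f(u,x)+\lambda\|x-\hat x_j\|^p\big]\Big\}.\tag{2.1}$$

Let $\Omega_p(\cdot,\lambda)$ be the convex conjugate of $\lambda\|\cdot\|^p$. The relaxation of [12, Theorem 3.1] maximizes
$$F_{\rm cvx}(u)=\sup_{\lambda\ge0,\,z_j}\Big\{-\lambda\varepsilon^p+\frac1N\sum_j\Big(\min_{x\in\mathfrak X}\big[f(u,x)+z_j^\top(x-\hat x_j)\big]-\Omega_p(z_j,\lambda)\Big)\Big\}.\tag{2.2}$$
Write $F^*_{\rm cvx}$ for its optimal value. The *gap constant* is
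$$\kappa_r=\sup\frac{F^*-F^*_{\rm cvx}}{LD^2},$$
where the supremum runs over all instances satisfying Assumption 2.1, in all dimensions. Lemma 3.1 shows that it does not depend on $p$.

### 2.4. Computational Model

A *center of radius $R$* is a point $c\in\mathfrak X$ with $\|x-c\|\le R$ for all $x\in\mathfrak X$. Every support has a center of radius $\rho_rD$, where
$$\rho_r=\max\{2^{-1/r},2^{1/r-1}\}.$$
For $1<r<\infty$, this follows from the known normal structure coefficient of $L_r$ [4]. For $r\in\{1,\infty\}$, any point of $\mathfrak X$ serves. The midpoint of a box has radius $D/2$. We put
$$\Gamma=\tfrac12LR^2\min\{1,\varepsilon/R\}^{\min\{p,2\}}.$$

In computational statements, $p$ and $r$ are fixed and rational, with $r=\infty$ allowed. An algorithm receives $\mathcal U$ and $\mathfrak X$ as systems of rational linear inequalities, together with the samples and $\varepsilon,L,c,R$.

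A *query* at $(u,x)\in\mathcal U\times\mathfrak X$ returns $f$, $\nabla_xf$, and a supergradient in $u$. The algorithm knows a bound $G$ on the Euclidean norm of these supergradients and a bound $B$ on the Euclidean diameter of $\mathcal U$. In the *query model*, a black box answers the queries. In the *explicit model*, the input includes a program that answers them exactly in polynomial time.

## 3. Theoretical Results

### 3.1. Reduction of the Gap to a Variance Problem

Define the largest Jensen gap
$$\gamma=\sup\{f(u,\mathbb EY)-\mathbb Ef(u,Y)\},$$
where $u\in\mathcal U$ and $Y$ takes finitely many values in $\mathfrak X$.

**Lemma 3.1 (The Interchange Error).**

(i) For every $u$, we have $0\le F(u)-F_{\rm cvx}(u)\le\gamma$.

(ii) If $N=1$ and $\|\mathbb EY-\hat x_1\|\le\varepsilon$, then $F_{\rm cvx}(u)\le\mathbb Ef(u,Y)$.

Consequently, $\kappa_r$ is the supremum of $\gamma/(LD^2)$ over all instances.

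*Proof.* (i) Let $\mathcal C$ be the convex hull of the graph of $f(u,\cdot)$. It is compact, so Sion's theorem gives
$$\sup_z\min_{(x,t)\in\mathcal C}\big[t+z^\top(x-\hat x_j)-\Omega_p(z,\lambda)\big]=\min_{(x,t)\in\mathcal C}\big[t+\lambda\|x-\hat x_j\|^p\big].$$
The left side is the $j$th term of (2.2), optimized over $z_j$. The set $\mathcal C$ contains the graph, and $t\ge f(u,x)-\gamma$ on $\mathcal C$. Comparison with (2.1) proves (i).

(ii) The minimum in (2.2) is at most $\mathbb Ef(u,Y)+z_1^\top(\mathbb EY-\hat x_1)$. By Fenchel's inequality, the last term is at most $\Omega_p(z_1,\lambda)+\lambda\varepsilon^p$.

For the final claim, use (i), and apply (ii) with a single control and $\hat x_1=\mathbb EY$. ∎

Let $v_r$ be the supremum of $\operatorname{Var}(AY)$ over all dimensions, all contractions $A$, and all $Y$ with finite support of diameter at most one. For an independent copy $Y'$,
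$$\operatorname{Var}(AY)=\tfrac12\mathbb E\|A(Y-Y')\|_2^2,$$
so $v_r\le1/2$. Two-point distributions give $v_r\ge1/4$. The next result shows that quadratic rewards decide whether $\kappa_r=1/4$.

**Proposition 3.2 (Reduction to Quadratic Rewards).**
$$\frac{v_r}2\le\kappa_r\le\frac{v_r}2\Big(1+\log\frac1{2v_r}\Big).$$

*Proof.* For the lower bound, take $f=-\frac12\|Ax\|_2^2$ on a small closed neighborhood of the convex hull of the support of $Y$.

For the upper bound, rescale so that $L=D=1$ and put $g=-f(u,\cdot)$. Let $Y$ equal $x_i$ with probability $w_i$. Move the $x_i$ slightly toward an interior point and mollify $g$. This changes the Jensen gap arbitrarily little. We may therefore assume that $g$ is smooth and convex, with 1-Lipschitz gradient, on a neighborhood of $\operatorname{conv}\{x_i\}$. There, $(\nabla^2g)^{1/2}$ is a contraction.

We use a discrete analogue of the Wright–Fisher martingale. Fix $h\in(0,1)$, set $W_0=w$, and let
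$$W_{t+1}=(1-h)W_t+he_{I_t},$$
where $I_t$ has conditional law $W_t$. Put $m_t=\sum_iW_{t,i}x_i$ and $S_t=1-\|W_t\|_2^2$. Expanding the square gives $\mathbb E[S_{t+1}\mid W_t]=(1-h^2)S_t$. Thus the bounded martingale $W_t$ converges to a vertex of the simplex. The limit has mean $w$, so $\mathbb Eg(m_t)\to\mathbb Eg(Y)$.

Condition on $W_t$ and put $A_t=\nabla^2g(m_t)^{1/2}$. Two independent draws from $W_t$ differ with probability $S_t$. Hence
$$\operatorname{Var}(A_tx_{I_t})\le\min\{v_r,S_t/2\},\qquad\operatorname{Var}(x_{I_t})=O(S_t).$$
The increment $m_{t+1}-m_t=h(x_{I_t}-m_t)$ has mean zero. Taylor's formula and uniform continuity of the Hessian give
$$\mathbb E[g(m_{t+1})-g(m_t)\mid W_t]\le\frac{h^2}2\min\{v_r,S_t/2\}+h^2\omega(h)S_t,$$
where $\omega(h)$ is deterministic and tends to zero with $h$.

Take expectations, use concavity of the minimum, and sum over $t$. Since $\mathbb ES_t\le(1-h^2)^t$,
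$$\mathbb Eg(Y)-g(\mathbb EY)\le\frac{h^2}2\sum_{t\ge0}\min\{v_r,\tfrac12e^{-h^2t}\}+\omega(h).$$
As $h\to0$, the right side tends to $\frac12\int_0^\infty\min\{v_r,\frac12e^{-\tau}\}\,d\tau$, which is the stated bound. ∎

### 3.2. Dependence of the Gap on the Ground Norm

We first construct equilateral sets whose distances are preserved by a contraction. The construction uses the classical fact that independent variables with Gaussian kurtosis span a Euclidean subspace of $L_4$.

**Lemma 3.3 (An Extremal Simplex).** Let $4/3\le r\le2$ and $M\ge1$. There are points $x_0,\dots,x_M$ in some $\mathbb R^d$ and a contraction $A$ such that $\|x_i-x_j\|=1$ for $i\ne j$ and $Ax_i=e_i/\sqrt2$. Hence $v_r=1/2$.

*Proof.* Let $\xi_0,\dots,\xi_M$ be independent centered Bernoulli variables whose parameter $\beta$ satisfies $\beta(1-\beta)=1/6$. Then
$$\mathbb E\xi_i^2=\tfrac16,\qquad\mathbb E\xi_i^4=\tfrac1{12},\qquad\mathbb P(\xi_i\ne\xi_j)=\tfrac13\quad(i\ne j).$$
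The space $L_r$ over their finite probability space is isometric to $\ell_r^d$ with $d=2^{M+1}$. We work in this space.

For $S_a=\sum_ia_i\xi_i$, we have $\mathbb ES_a^2=\|a\|_2^2/6$ and $\mathbb ES_a^4=\|a\|_2^4/12$. When $\|a\|_2^2=2$, both moments equal $1/3$. Since $2\le s\le4$, Hölder's inequality then gives $\mathbb E|S_a|^s\le1/3$. By homogeneity,
$$\sqrt2\,3^{1/s}\|S_a\|_{L_s}\le\|a\|_2\quad\text{for all }a.$$
By duality, $(Ax)_i=\sqrt2\,3^{1/s}\,\mathbb E[x\xi_i]$ defines a contraction.

The points $x_i=3^{1/r}\xi_i$ have pairwise distance one and satisfy $Ax_i=e_i/\sqrt2$. If $Y$ is uniform on them, then $\operatorname{Var}(AY)=M/(2M+2)$, which tends to $1/2$. ∎

Outside this range, three points already give an obstruction.

**Lemma 3.4 (A Three-Point Obstruction).** If $1<r<4/3$ or $2<r<\infty$, then $v_r<1/2$.

*Proof.* The function $\phi(s)=(2^{s-1}+1)3^{-s/2}$ is strictly convex and equals one at $s=2$ and $s=4$. Our exponent $s$ lies outside $[2,4]$, so $\phi(s)>1$.

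*A scalar inequality.* For $a,b\in\mathbb R^3$ with zero coordinate sums, put
$$P_r(a)=\sum_{i<j}|a_i-a_j|^r,\qquad Q(b)=3^{s/2}\sum_i|b_i|^s.$$
Let $\mathcal K$ be the compact set of such pairs with $P_r(a)=P_s(b)=1$. On $\mathcal K$, Hölder's inequality gives
$$3a^\top b=\sum_{i<j}(a_i-a_j)(b_i-b_j)\le1.$$

Suppose that equality holds, and order $a_1\ge a_2\ge a_3$. Then $b_i-b_j=(a_i-a_j)^{r-1}$ for $i<j$, so
$$(a_1-a_2)^{r-1}+(a_2-a_3)^{r-1}=(a_1-a_3)^{r-1}.$$
Because $r\ne2$, one of the two terms on the left vanishes. Thus $b$ is a multiple of a permutation of $(2,-1,-1)$, and $Q(b)=\phi(s)>1$.

It follows that $3a^\top b\le c_0<1$ on the compact subset of $\mathcal K$ where $Q(b)\le1$. Choose $\tau\in(0,1)$ with $(1-\tau)^{1/s}>c_0$. Then $3a^\top b<(1-\tau+\tau Q(b))^{1/s}$ throughout $\mathcal K$. By compactness and homogeneity, there is $c_1\in(0,1)$ such that
$$3a^\top b\le c_1P_r(a)^{1/r}\big[(1-\tau)P_s(b)+\tau Q(b)\big]^{1/s}\tag{3.1}$$
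for all zero-sum $a,b$.

*Summation over coordinates.* Let $x_1,x_2,x_3$ have pairwise distances at most one, and translate them to have sum zero. For a contraction $A$, put $y_i=Ax_i$ and
$$\Sigma=\sum_{i<j}\|y_i-y_j\|_2^2=3\sum_ix_i^\top A^\top y_i.$$
Apply (3.1) to each coordinate of the triples $(x_i)$ and $(A^\top y_i)$, and sum using Hölder's inequality. Since $\|A^\top y\|_*\le\|y\|_2$,
$$\Sigma\le c_13^{1/r}\Big[3(1-\tau)+\tau\sum_i\big(\sqrt3\,\|y_i\|_2\big)^s\Big]^{1/s}.\tag{3.2}$$

For three independent copies of $Y$, the mean of $\Sigma$ is $6\operatorname{Var}(AY)$. If $v_r=1/2$, there is therefore a sequence of triples and contractions with $\Sigma\to3$. Along it, each $\|y_i-y_j\|_2$ tends to one. The $y_i$ sum to zero, so each $\|y_i\|_2$ tends to $1/\sqrt3$. Then (3.2) gives $3\le3c_1$, a contradiction. ∎

**Lemma 3.5 (The Endpoint Norms).** We have $v_1=v_\infty=1/4$.

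*Proof.* For $r=\infty$, the support of $Y$ lies within distance $1/2$ of some point $y_0$. Hence $\operatorname{Var}(AY)\le\mathbb E\|A(Y-y_0)\|_2^2\le1/4$.

Let $r=1$ and $\sigma^2=\operatorname{Var}(AY)>0$. Put $Z=A(Y-\mathbb EY)/\sigma$, and use primes for an independent copy. We claim that every event $E$ determined by $Y$ satisfies
$$4\|\mathbb E[1_EZ]\|_2\le\mathbb E\big[|1_E-1_{E'}|\,\|Z-Z'\|_2^2\big].\tag{3.3}$$
Set $\alpha=\mathbb P(E)$, $\beta=\mathbb E[1_E\|Z\|_2^2]$ and $m=\|\mathbb E[1_EZ]\|_2$. Complementing $E$ changes neither side of (3.3), so assume $\alpha+\beta\le1$. With $t=\sqrt{\alpha\beta}$, Cauchy–Schwarz gives $m\le t\le1/2$. The right side of (3.3) equals
$$2(\alpha+\beta-2\alpha\beta+2m^2)\ge4(t-t^2+m^2)\ge4m,$$
because $t-t^2$ increases on $[0,1/2]$. This proves the claim.

Apply (3.3) to $E=\{Y_k>\theta\}$ and integrate over $\theta\in\mathbb R$. Since $\mathbb EZ=0$, we obtain
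$$4\|\mathbb E[Y_kZ]\|_2\le\mathbb E\big[|Y_k-Y_k'|\,\|Z-Z'\|_2^2\big].$$
The columns of $A$ have Euclidean norm at most one. Therefore
$$\sigma=\sum_k(Ae_k)^\top\mathbb E[Y_kZ]\le\tfrac14\mathbb E\big[\|Y-Y'\|_1\|Z-Z'\|_2^2\big]\le\tfrac12.$$
Together with $v_r\ge1/4$, this proves the lemma. ∎

**Theorem 3.6 (Sharpness of the Gap Bound).** Under Assumption 2.1, we have $1/8\le\kappa_r\le1/4$ for every $r$, and
$$\kappa_r=\tfrac14\quad\text{if and only if}\quad\tfrac43\le r\le2.$$
Moreover, $\kappa_1$ and $\kappa_\infty$ are at most $(1+\log2)/8<0.212$.

*Proof.* The function $v\mapsto\frac v2(1+\log\frac1{2v})$ is strictly increasing on $(0,1/2]$ and equals $1/4$ at $v=1/2$. Combine Proposition 3.2 with $1/4\le v_r\le1/2$ and Lemmas 3.3–3.5. ∎

### 3.3. The Limit for Efficient Methods

We now allow any method of choosing the control. The upper bound combines standard tools and is proved in Appendix A.

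**Proposition 3.7 (An Achievable Guarantee).** In the model of Section 2.4, for every $\delta>0$, a deterministic algorithm returns $u\in\mathcal U$ and a number $J$ with
$$F^*-\Gamma-3\delta\le J\le F(u).$$
It makes at most $(3N+1)\lceil(GB/\delta)^2\rceil$ queries. In the explicit model, its running time is polynomial in $GB/\delta$ and the length of the input, which includes $\delta$.

The next theorem shows that $\Gamma$ cannot be reduced by any constant factor, at any radius.

**Theorem 3.8 (Optimality of the Guarantee).** Fix $p$, $r$, a rational $t>0$, and $\delta\in(0,1)$. Consider instances satisfying Assumption 2.1 with $\varepsilon=tR$, in either of two classes:

- (a) the support is a polytope and $R=\rho_rD$;
- (b) the support is a cube and $R=D/2$.

Suppose that, on every instance of the class, a randomized algorithm returns with probability at least $2/3$ a control satisfying
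$$F^*-F(u)\le(1-\delta)\Gamma.\tag{3.4}$$

(i) In the query model, it needs $e^{\Omega(d)}$ queries in the worst case, for infinitely many $d$.

(ii) In the explicit model, it cannot run in polynomial time unless NP = RP.

Both conclusions hold already for instances with $N=1$, $G=1/2$ and $B=2$.

*Proof.* *Step 1: The supports.* Let $q\ge2$ be a power of two and let $d=Kq$. Split $x\in\mathbb R^d$ into $K$ blocks $x_b\in\mathbb R^q$. Put $\Delta=\{w\in\mathbb R_+^q:\sum_aw_a\le1\}$. Let $H$ be the Sylvester–Hadamard matrix of order $q$, with columns $h_a$.

The table defines three supports. For each, it gives linear maps $w_b$ and a point $x^\sigma$ for every map $\sigma:\{1,\dots,K\}\to\{1,\dots,q\}$.

| Class | $\mathfrak X$ | $w_b(x)$ | Block $b$ of $x^\sigma$ | $R$ | $D$ |
|---|---|---|---|---|---|
| (a), $r\ge2$ | $\Delta^K$ | $x_b$ | $e_{\sigma(b)}$ | $K^{1/r}$ | $2^{1/r}R$ |
| (a), $r<2$ | $(H\Delta)^K$ | $H^\top x_b/q$ | $h_{\sigma(b)}$ | $d^{1/r}$ | $2^{1-1/r}R$ |
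| (b) | $[-1,1]^d$ | $H^\top x_b/q$ | $h_{\sigma(b)}$ | $d^{1/r}$ | $2R$ |

The diameters are attained at vertices. In the second row we use the fact that distinct columns of $H$ differ in exactly $q/2$ entries. Each support has nonempty interior, and $c=0$ is a center of radius $R$. Also, $\|w_b(x)\|_2\le1$ on $\mathfrak X$.

Define
$$\ell_\sigma(x)=\frac1K\sum_bw_b(x)_{\sigma(b)}.$$
In the first row, this functional has $K$ nonzero coefficients, each equal to $1/K$. In the other rows, it has $d$ coefficients equal to $\pm1/d$. Hence
$$\|\ell_\sigma\|_*=1/R,\qquad\ell_\sigma(x^\sigma)=1,\qquad\|x^\sigma\|=R.$$

*Step 2: The rewards.* Take the single sample $\hat x_1=0$ and $L=R^{-2}$. With $\bar t=\min\{t,1\}$, we have $\Gamma=\frac12\bar t^{\min\{p,2\}}$. Fix a rational $\theta$ with $0<\theta\le\delta\Gamma/2$. In particular, $\theta\le\delta/4$.

Let $\mathcal U$ be the probability simplex in $\mathbb R^q$. For each block $b$, define
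$$f_{\sigma,b}(u,x)=-\tfrac12\big(1-u_{\sigma(b)}\big)\big(\ell_\sigma(x)-\theta\big)_+^2.$$
This reward satisfies Assumption 2.1, with $G=1/2$ and $B=2$. Its value and both gradients vanish whenever $\ell_\sigma(x)\le\theta$. Moreover, $F^*=0$ and
$$F(u)=-(1-u_{\sigma(b)})\Lambda,\qquad\Lambda=\sup_{\mathbb F\in\mathcal B}\tfrac12\mathbb E^{\mathbb F}(\ell_\sigma(\mathcal X)-\theta)_+^2.$$

For $p\ge2$, consider the point mass at $\bar tx^\sigma$. For $p<2$, put mass $\bar t^p$ at $x^\sigma$ and the rest at zero. In both cases the distribution lies in $\mathcal B$, and $\frac12\mathbb E\ell_\sigma(\mathcal X)^2=\Gamma$. Since $(y-\theta)_+^2\ge y^2-2\theta$ on $[0,1]$,
$$\Lambda\ge\Gamma-\theta\ge(1-\delta/2)\Gamma.$$
Thus every control satisfying (3.4) has
$$u_{\sigma(b)}\ge1-\frac{1-\delta}{1-\delta/2}\ge\frac\delta2.\tag{3.5}$$

*Step 3: The query bound.* Fix $q\ge4/\theta^2$, choose $\sigma$ uniformly at random, and use the reward $f_{\sigma,1}$. For fixed $x$, the number $\ell_\sigma(x)$ is an average of $K$ independent variables in $[-1,1]$. Each has mean at most $q^{-1/2}\le\theta/2$. By Hoeffding's inequality,
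$$\mathbb P(\ell_\sigma(x)>\theta)\le e^{-K\theta^2/8}.$$

Suppose that the algorithm makes at most $\nu$ queries. Simulate it for at most $\nu$ queries with all answers equal to zero. This simulation is independent of $\sigma$, so it differs from the true run with probability at most $\nu e^{-K\theta^2/8}$.

The simulated output has at most $2/\delta$ coordinates of size at least $\delta/2$. It therefore satisfies (3.5) with probability at most $2/(\delta q)\le1/3$. Success probability $2/3$ forces
$$\nu\ge\tfrac13\exp\big(\theta^2d/(8q)\big).$$
Letting $K$ grow proves (i).

*Step 4: Explicit rewards.* We use two published results.

- *Polynomial reconstruction* [9]. Given a set $P\subseteq\mathrm{GF}(q)^2$ and $k\ge1$, one can list all polynomials of degree at most $k$ whose graphs contain more than $2\sqrt{k|P|}$ points of $P$, in time polynomial in $q$ and $k$.
- *Unique solutions* [16]. If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable Boolean formula with probability at least $1/3$, then NP = RP.

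Let $\varphi$ be a formula in $k$ variables with a unique satisfying assignment $y$. Choose a power of two $q=O(k)$ with $q\ge64k/\theta^4$ and $q^{1/r}$ an integer. Take $K=q$, so that $R,L,\varepsilon$ are rational. Index both the blocks and their coordinates by $\mathrm{GF}(q)$, and put
$$\sigma(b)=\sum_{i=1}^ky_ib^{i-1}.$$

We claim that $y$ can be found in polynomial time from $\varphi$ and any rational vectors $w_b$ satisfying
$$\|w_b\|_2\le1\ \text{ for all }b,\qquad\frac1q\sum_b(w_b)_{\sigma(b)}>\theta.\tag{3.6}$$
Indeed, the set $P=\{(b,a):(w_b)_a\ge\theta/2\}$ has at most $4q/\theta^2$ elements. The graph of $\sigma$ contains more than $\theta q/2\ge2\sqrt{k|P|}$ of them. List the candidate polynomials and test their coefficient vectors in $\varphi$.

This decoder gives a program for $f_{\sigma,b}$ that can be written down from $\varphi$ and $b$ alone. On a query $(u,x)$, the program runs the decoder on the blocks $w_{b'}(x)$, $b'\in\mathrm{GF}(q)$. If it finds $y$, it evaluates the reward and its gradients directly. Otherwise $\ell_\sigma(x)\le\theta$, and the correct answers are zero.

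*Step 5: Recovering the assignment.* Run the assumed algorithm on $f_{\sigma,b}$ for each of the $q$ blocks, and call the outputs $u^{(b)}$. By Markov's inequality, more than half of the runs succeed with probability at least $1/3$. In that event, (3.5) gives
$$\frac1q\sum_bu^{(b)}_{\sigma(b)}>\frac\delta4\ge\theta.$$
The vectors $u^{(b)}$ thus satisfy (3.6), and the decoder recovers $y$. This proves (ii). ∎

**Corollary 3.9 (Hardness of the Relaxation).** Fix $p$, $r$ and $\delta\in(0,1)$. Unless NP = RP, no polynomial-time algorithm in the explicit model always finds a control with
$$F^*_{\rm cvx}-F_{\rm cvx}(u)\le(1-\delta)\,2^{|2/r-1|}\,\frac{LD^2}4.$$

*Proof.* If $\varepsilon\ge D$, then $F(u)=\min_xf(u,x)$. Taking $\lambda=0$ and $z_j=0$ in (2.2) shows that $F_{\rm cvx}=F$. Apply Theorem 3.8 to class (a) with $t=2$, and note that $\rho_r^2/2=2^{|2/r-1|}/4$. ∎

**Remark 3.10 (The Constant One Half).** The experiments of [12] use $p=r=1$. For this choice, the relaxation gap is below $0.212\,LD^2$, while the polynomial-time threshold is $\frac12LD\min\{\varepsilon,D\}$. Hsieh's constant $1/2$ is therefore loose for his relaxation, but no efficient method can improve it uniformly in the radius. This statement concerns the whole reward class. It does not apply to the portfolio rewards treated in [11].

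## 4. Illustrative Examples

The first example shows that the entire gap can be lost in realized growth.

**Example 4.1 (Zero Growth under the Relaxed Control).** Let $4/3\le r\le2$, $p\ge1$, $L=D=1$, $0\le\varepsilon\le1/\sqrt2$ and $\delta>0$. Take $x_0,\dots,x_M$ and $A$ from Lemma 3.3. Let $\mathfrak X$ be the convex hull of these points and the ball of radius $1/(2M+2)$ about their centroid. It has diameter one. The functional $\psi(x)=(Ax)_0$ has norm at most one and is nonnegative on $\mathfrak X$.

Put $\bar x=\frac1M\sum_{i\ge1}x_i$. Then $\psi(\bar x)=0$ and $\|\bar x-x_0\|\ge1/\sqrt2$. Let $e=(\bar x-x_0)/\|\bar x-x_0\|$, and choose $z$ with $\|z\|_*=z^\top e=1$. Use the single sample $\hat x_1=\bar x-\varepsilon e$, which lies in $\mathfrak X$.

Every $\mathbb F\in\mathcal B$ satisfies
$$\zeta(\mathbb F):=\mathbb E^{\mathbb F}z^\top(\bar x-\mathcal X)\ge\varepsilon-\mathbb E^{\mathbb F}\|\mathcal X-\hat x_1\|\ge0.$$
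Suppose that $\zeta(\mathbb F)=0$. Strict convexity of the norm gives $\mathcal X=\hat x_1+\tau e$, with $\tau\ge0$ and $\mathbb E\tau=\varepsilon$. Since $\psi(e)<0$ and $\psi(\mathcal X)\ge0$, we also have $\tau\le\varepsilon$. Hence $\mathcal X=\bar x$ almost surely.

Let $g(x)=\frac12\|A(x-\bar x)\|_2^2$. On the weakly compact set $\{\mathbb F\in\mathcal B:\mathbb E^{\mathbb F}g\ge\delta\}$, the continuous function $\zeta$ is therefore bounded away from zero. For large $C$, it follows that $C\zeta(\mathbb F)-\mathbb E^{\mathbb F}g\ge-\delta$ throughout $\mathcal B$.

Take $\mathcal U=[0,1]$, logarithmic utility, and
$$f(u,x)=u\Big[\frac{M-1}{4M}-\delta+Cz^\top(\bar x-x)-g(x)\Big].$$
Apply Lemma 3.1(ii) with $Y$ uniform on $x_1,\dots,x_M$. It gives $F_{\rm cvx}(u)\le-\delta u$, while $F_{\rm cvx}(0)=0$. The relaxation therefore selects $u=0$, and the state stays constant. In contrast,
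$$F(1)\ge\frac14-\frac1{4M}-2\delta.$$
By the ergodic theorem, $u=1$ achieves at least this logarithmic growth per period, almost surely, under every stationary ergodic disturbance with marginal in $\mathcal B$.

The next two examples explain the conditions on the support.

**Example 4.2 (A Nonconvex Support).** Let $\mathfrak X=\{0,1\}$, $\hat x_1=0$, $f=-x$, $p=2$ and $\varepsilon=1/2$. Then $F=-1/4$. The proof of Lemma 3.1(ii) does not use convexity, and with $Y$ uniform on $\mathfrak X$ it gives $F_{\rm cvx}\le-1/2$. Here $L$ can be arbitrarily small. Thus [12, Proposition 3.5], which is stated for compact supports, needs an additional hypothesis such as convexity.

**Example 4.3 (A Support without Interior).** Let $r=1$, $\mathfrak X=\operatorname{conv}\{e_1/2,\dots,e_d/2\}$ and $f=-\|x\|_2^2$. Differences of points of $\mathfrak X$ have coordinate sum zero, so $2\|x-y\|_\infty\le\|x-y\|_1$. Thus $L=D=1$. The uniform distribution on the vertices has Jensen gap $(1-1/d)/4$. The "only if" part of Theorem 3.6 therefore needs the interior condition.

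## 5. Conclusion

On convex bodies, the worst-case gap of Hsieh's relaxation is $LD^2/4$ exactly for the ground norms with $4/3\le r\le2$. In that range, the whole gap can appear as lost growth, even at radius zero. Among all efficient methods that are given a center of a polytopal support, the optimal guarantee is $\Gamma$, unless NP = RP. Better guarantees must use more than concavity and smoothness of the reward.

We have not determined the value of $\kappa_r$ outside $[4/3,2]$. We also leave open the polynomial-time threshold for quadratic rewards.

## Appendix A. Algorithmic Implementation via Two Tangent Planes

This appendix proves Proposition 3.7. The inner program has the form of [13, Theorem 4.4]. The outer loop is a best-response scheme of the kind used in [1, 2].

*The inner program.* Fix $u$. Let $T_{j0}$ and $T_{j1}$ be the tangent planes of $f(u,\cdot)$ at $\hat x_j$ and at $c$, respectively. Concavity and smoothness give
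$$0\le\min_iT_{ji}(x)-f(u,x)\le\frac L2\min\{\|x-\hat x_j\|,R\}^2.\tag{A.1}$$
Over points $x_{ji}\in\mathfrak X$ and weights $\alpha_{ji}\ge0$ with $\alpha_{j0}+\alpha_{j1}=1$, solve
$$\min\ \frac1N\sum_{j,i}\alpha_{ji}T_{ji}(x_{ji})\quad\text{subject to}\quad\frac1N\sum_{j,i}\alpha_{ji}\|x_{ji}-\hat x_j\|^p\le\varepsilon^p.\tag{A.2}$$

This program is convex in the variables $(\alpha_{ji},\alpha_{ji}x_{ji})$. The ellipsoid method [8] finds a feasible $\delta$-optimal point in polynomial time. For $\varepsilon>0$, a small violation of the budget is removed by mixing with the zero-cost point $x_{ji}=\hat x_j$. For $\varepsilon=0$, that point with $\alpha_{j0}=1$ is optimal.

The value of (A.2) is at most $F(u)+\Gamma$. To see this, take any $\mathbb F\in\mathcal B$ and an optimal coupling with the empirical distribution. Let $Z$ be the transport distance and $\pi=\min\{p,2\}$. Then
$$\frac L2\,\mathbb E\min\{Z,R\}^2\le\frac L2\min\{R^2,R^{2-\pi}\mathbb EZ^\pi\}\le\Gamma.$$
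Split the mass sent from $\hat x_j$ according to which tangent plane is smaller, and replace each part by its mean. This preserves the expected tangent values and does not increase the transport cost. By (A.1), the resulting feasible point has objective at most $\mathbb E^{\mathbb F}f(u,\mathcal X)+\Gamma$. Take the infimum over $\mathbb F$.

The computed solution defines a distribution $\mathbb F_u\in\mathcal B$ with mass $\alpha_{ji}/N$ at $x_{ji}$. Since tangent planes lie above $f$,
$$\mathbb E^{\mathbb F_u}f(u,\mathcal X)\le F(u)+\Gamma+\delta.\tag{A.3}$$

*The outer loop.* Let $T=\lceil(GB/\delta)^2\rceil$ and $\eta=B/(G\sqrt T)$, and choose $u_1\in\mathcal U$. For $t=1,\dots,T$:

1. Compute $\mathbb F_{u_t}$, and put $\phi_t(v)=\mathbb E^{\mathbb F_{u_t}}f(v,\mathcal X)$.
2. Compute $\phi_t(u_t)$ and a supergradient $g_t$ of $\phi_t$ at $u_t$.
3. Let $u_{t+1}$ be the Euclidean projection of $u_t+\eta g_t$ onto $\mathcal U$.

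Each iteration uses at most $3N+1$ queries. Let $u^*$ maximize $F$. Concavity and telescoping of $\|u_t-u^*\|_2^2$ give
$$\frac1T\sum_t\big[\phi_t(u^*)-\phi_t(u_t)\big]\le\frac{B^2}{2\eta T}+\frac{\eta G^2}2\le\delta.$$
Since $\phi_t(u^*)\ge F^*$, the index $t$ maximizing $\phi_t(u_t)$ satisfies $\phi_t(u_t)\ge F^*-\delta$. Return this $u_t$ and $J=\phi_t(u_t)-\Gamma-\delta$. By (A.3),
$$F^*-\Gamma-2\delta\le J\le F(u_t).$$

To keep bit lengths polynomial, round each point before projecting it, and round $J$ down. The first operation amounts to a small perturbation of $g_t$. Polynomially many bits keep the additional error below $\delta$. ∎
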